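# The Worst-Case Strength of Local Valid Inequalities for the Temporal Bin Packing Problem with Fire-Ups

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the temporal bin packing problem with fire-ups (TBPP-FU), $n$ jobs with fixed activity intervals are assigned to servers, and the number of servers plus $\gamma$ times the number of switch-on operations is minimized. Several classes of valid inequalities have been proposed to raise the LP bound of the standard assignment model. We study how far this approach can go if the assignment, activity and fire-up variables of each inequality are covered by $r$ servers and $d$ time instants. On the positive side, one inequality per window of $d$ instants, with the optimal value of that window as its right-hand side, brings the bound within a factor $\lceil 2n/d\rceil$ of the optimum. Our main result is a family of instances on which all such local inequalities, followed by $d$ rounds of the Lasserre hierarchy, do not raise the bound at all, although the optimum is larger by a factor $1+\Omega\big(\frac{\gamma}{1+\gamma}\cdot\frac{n}{r^2d}\big)$. For fixed $r$ and $\gamma$, the worst-case ratio is therefore $\Theta(1+n/d)$.

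*Keywords:* Cutting and Packing, Temporal Bin Packing Problem, Fire-Ups, Valid Inequalities, Integrality Gap, Lasserre Hierarchy

## 1. Introduction

The energy consumption of a data center depends both on how many servers it uses and on how it operates them. The first aspect is captured by the *temporal bin packing problem (TBPP)*, in which a job occupies server capacity only during a given time interval [2, 3]. To capture the second, Aydin et al. [1] also charge for every switch-on operation. This leads to the *temporal bin packing problem with fire-ups (TBPP-FU)*.

Most work on the TBPP-FU concerns its integer formulations. The assignment models of [1] were reduced and strengthened in [12, 13], and a flow model was developed in [14]. Martinovic and Strasdat [10] showed that optimal schedules for separate periods need not combine to an optimal schedule. They also introduced the inequalities (R0) and solved the resulting LP relaxation by an explicit recursion. They point out that useful valid inequalities have been hard to find, as most candidates hardly move the LP bound. While several heuristics are known to be arbitrarily bad [11], we are not aware of a worst-case analysis of such inequalities.

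The usual cuts for the TBPP-FU concern a single server or very few time instants. In this article, we add *all* valid inequalities that are covered by $r$ servers together with $d$ instants, however hard they may be to find. We obtain the following results:

- Temporal decomposition survives in a weak form. If the horizon is cut anywhere, even through running jobs, the optimal value is at most the sum of the optimal values of the pieces. (→ Sect. 3)
- As a consequence, a class of window inequalities, each involving at most $d$ instants, limits the ratio between the optimum and the LP bound to $\lceil 2n/d\rceil$. (→ Sect. 3)
- For fixed $r$ and $\gamma$, this order of magnitude cannot be improved by all local inequalities together, even with $d$ rounds of the Lasserre hierarchy on top. The instances need only $3r+2$ servers, and no complexity assumption is involved. (→ Sect. 4 and 5)

Adding all inequalities of restricted support follows the idea of the sparse closure of Dey et al. [4]. The closest lower bounds we know come from machine scheduling. For makespan minimization, Verdugo et al. [17], building on [7], show that the configuration LP keeps a gap of $1.0009$ after $\Omega(n)$ Lasserre rounds. Kurpisz et al. [6] obtain an unbounded Lasserre gap for a single-machine problem. Our construction uses Tseitin's parity systems [16] and the linear functional behind the lower bounds of Grigoriev [5] and Schoenebeck [15]. What we add is a way to distribute such a system over servers and time so that no $r$ servers and $d$ instants reveal its inconsistency.

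## 2. Preliminaries and Basic Model

We follow the notation of [10]. An *instance* $E$ consists of a capacity $C\in\mathbb N$, a weight $\gamma>0$, and items $i\in I=\{1,\dots,n\}$ with sizes $c_i\in\{1,\dots,C\}$ and activity intervals $[s_i,e_i)$. Let $T$ be the set of all starting and ending times (the *instants*), let $I_t$ be the set of items active at $t$, and let $K=\{1,\dots,n\}$ be the set of servers.

A *schedule* assigns the items to servers without ever exceeding the capacity. A server has one *fire-up* for each connected component of the union of its activity intervals. The cost of a schedule is the number of used servers plus $\gamma$ times the number of fire-ups. The minimum cost is denoted by $z^\star=z^\star(E)$.

The model M1 of [1] has binary variables $z_k$ (server $k$ is used), $x_{ik}$ (item $i$ is on $k$), $y_{tk}$ ($k$ is active at $t$) and $w_{tk}$ ($k$ is fired up at $t$). We write $Z=\sum_k z_k$, $Y_t=\sum_k y_{tk}$ and $W_t=\sum_k w_{tk}$. With the improvement (R0) of [10], the model reads as follows.

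**Model M1+(R0)**

$$Z+\gamma\sum_{t\in T}W_t\to\min$$

$$
\begin{aligned}
\text{s.t.}\quad & y_{tk}\le \sum_{i\in I_t}c_ix_{ik}\le Cy_{tk}, && k\in K,\ t\in T, &&(1)\\
& \sum_{k\in K}x_{ik}=1, && i\in I, &&(2)\\
& x_{ik}\le y_{s_i,k},\quad y_{tk}\le z_k, && i\in I,\ k\in K,\ t\in T, &&(3)\\
& y_{tk}-y_{t-1,k}\le w_{tk}, && k\in K,\ t\in T, &&(4)\\
& Z\ge h,\quad z_k\ge z_{k+1}, && k<n. &&(5)
\end{aligned}
$$

Here $t-1$ is the predecessor of $t$ in $T$, and $y_{t-1,k}:=0$ at the first instant. The number $h$ is any lower bound on the number of servers in a schedule. The LP bound of the model is denoted by $z_{LP}$. A linear inequality is *valid* if it holds at every feasible binary point.

**Definition 1.** *Let $r,d\ge1$ be integers. An inequality is called $(r,d)$-local if there are sets $R\subseteq K$ and $D\subseteq T$, with $|R|\le r$ and $|D|\le d$, such that each of its variables is*

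- *a $z$-variable, or*
- *a variable whose server index lies in $R$, or*
- *a variable $y_{tk}$, $w_{tk}$ or $x_{ik}$ with $t\in D$, $i\in I_t$ and arbitrary $k\in K$.*

The instants in $D$ need not be consecutive. Constraints (1)–(5) are $(1,1)$-local, if an equation is read as two inequalities. The same holds for lifted capacity constraints, clique cuts on a server, and the cuts $z_k\le\sum_t w_{tk}$ of [12]. We write $z_{loc}^{r,d}$ for the LP bound obtained from all valid $(r,d)$-local inequalities.

We strengthen this bound further by the Lasserre hierarchy, which refines those of Sherali–Adams and Lovász–Schrijver [8]. Let $\boldsymbol u=(\boldsymbol x,\boldsymbol y,\boldsymbol w,\boldsymbol z)$ collect all variables.

**Definition 2.** *The bound $z_{Las}^{r,d}$ is the minimum of $\mathcal L(Z+\gamma\sum_tW_t)$ over all linear functionals $\mathcal L$ on the polynomials in $\boldsymbol u$ of degree at most $2d+2$, taken modulo the relations $u_j^2=u_j$, such that*

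- *$\mathcal L(1)=1$, and $\mathcal L(P^2)\ge0$ whenever $\deg P\le d+1$,*
- *$\mathcal L(P^2g)\ge0$ whenever $\deg P\le d$ and $g\ge0$ is a valid $(r,d)$-local inequality.*

Taking $P=1$, and evaluating at an optimal binary point, respectively, we see that $z_{loc}^{r,d}\le z_{Las}^{r,d}\le z^\star$.

## 3. Weak Decomposition and Window Inequalities

Let $E[\alpha,\beta)$ arise from $E$ by intersecting every activity interval with $[\alpha,\beta)$ and deleting the items whose interval becomes empty. An instance without items has optimal value $0$.

Optimal schedules for the two sides of a cut may disagree on all items that run across it. Nevertheless, they can be reconciled without exceeding their total cost.

**Theorem 1.** *For every instance $E$ and all $\alpha<\theta<\beta$, we have*
$$z^\star(E[\alpha,\beta))\le z^\star(E[\alpha,\theta))+z^\star(E[\theta,\beta)).$$

*Proof.* We may assume $E=E[\alpha,\beta)$. Take optimal schedules of the two parts on disjoint sets of *left* and *right* servers. An item is *crossing* if $s_i<\theta<e_i$. On each server with crossing items, choose one of them as its *guard*: one with the earliest start on a left server, and one with the latest end on a right server. The *core* of a server consists of its non-crossing items and its guard, if any. The *rest* of a left server consists of those of its crossing items that are not the guard of any server.

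Consider a subset of the items of a left server that contains its core, and restore the original intervals. Before $\theta$, the load does not increase, and the periods of activity are unchanged by the choice of the guard. From $\theta$ on, only crossing items are active. They were all active just before $\theta$, so they fit together and only prolong the last period of activity. Hence the subset is feasible and has the same number of fire-ups as the server had before. The same holds for right servers.

Pair a left server $k$ with a right server $k'$ if they have the same guard. Each server lies in at most one pair. Now assign the items as follows.

- An unpaired left server receives its core and its rest. An unpaired right server receives its core.
- For a pair $(k,k')$, server $k$ receives both cores. It then carries the core of $k$ before $\theta$ and the core of $k'$ from $\theta$ on, so this is feasible and saves one fire-up. Server $k'$ receives the rest of $k$. These items fit together and are all active at $\theta$, so they cause at most one fire-up.

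Every item is assigned exactly once, and neither the number of servers nor the number of fire-ups has increased. □

Let $T=\{t_0<\dots<t_\tau\}$ and $m=\lceil\tau/d\rceil$. Cut $[t_0,t_\tau)$ at $t_d,t_{2d},\dots$ into $m$ windows. For each window $[\alpha,\beta)$, we introduce the *window inequality*

$$Z+\gamma\Big(Y_\alpha+\sum_{t\in T,\ \alpha<t<\beta}W_t\Big)\ \ge\ z^\star(E[\alpha,\beta)).\tag{6}$$

It is valid, since a feasible binary point induces a schedule of $E[\alpha,\beta)$ whose cost is at most the left-hand side. It involves at most $d$ instants. Hence the LP bound $z_{win}^d$ of (1)–(6) satisfies

$$z_{LP}\le z_{win}^d\le z_{loc}^{r,d}\le z_{Las}^{r,d}\le z^\star.\tag{7}$$

**Theorem 2.** *For every instance, $z^\star\le m\cdot z_{win}^d\le\lceil 2n/d\rceil\cdot z_{win}^d$.*

*Proof.* Summing (4) gives $Y_\alpha\le\sum_{t\le\alpha}W_t$. So the left-hand side of (6) is at most the objective value, and $z_{win}^d\ge z^\star(E[\alpha,\beta))$ for each of the $m$ windows. The claim follows from repeated use of Theorem 1 and from $\tau<2n$. □

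For the window inequalities themselves, the factor $m$ is asymptotically exact.

**Example 1.** Let $d\ge2/\gamma$, $\tau=md\ge2$, $\lambda\in\mathbb N$ and $C=\lambda\tau^2+2(\tau+d)$. For each $s\in\{1,\dots,\tau\}$, take $\lambda$ *small* items of size $\tau+1-s$ on $[s,\tau+1)$. For each odd $t\in\{1,\dots,\tau\}$, take $\lambda$ *large* items of size $C-(\tau+d-t)>C/2$ on $[t,t+1)$. All small items fit on one server. A small item starting at $s\le t$ fits beside a large item starting at $t$ if and only if $t<s+d$.

In a window $[\alpha,\alpha+d)$, put the small items with $s=\alpha$ on $\lambda$ different servers, together with the large items. The other small items go to one further server. This costs at most $(1+\gamma)(\lambda+1)$. Hence spreading every item evenly over $\lambda+1$ servers that are active throughout $[1,\tau+1)$ satisfies (1)–(6), and $z_{win}^d\le(1+\gamma)(\lambda+1)$.

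In a schedule, a large item at $t$ causes a fire-up unless the earliest small item on its server starts at some $s$ with $s<t<s+d$. This exempts at most $d/2$ large items per server. As $d\ge2/\gamma$, a used server with $j$ large items therefore costs at least
$$1+\gamma\max\{1,\,j-d/2\}\ge\frac{(1+\gamma)j}{1+d/2}.$$
There are at least $\lambda\tau/2$ large items, so $z^\star/z_{win}^d\ge m\cdot\frac{d}{d+2}\cdot\frac{\lambda}{\lambda+1}$.

## 4. A Family of Worst-Case Instances

Example 1 concerns only one class of inequalities. Our main result concerns all local inequalities at once.

**Theorem 3.** *For all integers $r,d,N\ge1$ and every $\gamma>0$, there is an instance with $n\le19(2r+1)(432d+1)N$ items, and with a capacity independent of $N$, such that*
$$z_{LP}=z_{Las}^{r,d}=(1+\gamma)(3r+2)\qquad\text{and}\qquad z^\star=(1+\gamma)(3r+2)+\gamma N.$$
*In particular, with an absolute constant $c_0>0$,*
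$$\frac{z^\star}{z_{Las}^{r,d}}\ \ge\ 1+c_0\cdot\frac{\gamma}{1+\gamma}\cdot\frac{n}{r^2d}.$$

In this section we construct the instance and determine $z^\star$. The proof is completed in Sect. 5. Throughout, let
$$p=2r+1,\qquad \kappa=3r+2,\qquad \nu=432d+1.$$
Servers $1,\dots,p$ are called *main servers*, and their indices are read modulo $p$. Servers $p+1,\dots,\kappa$ are called *spare servers*. These numbers ensure that any $r$ servers miss two cyclically consecutive main servers and one spare server.

### 4.1. The underlying graph

By [9, Theorem 1.1], there is a 3-regular bipartite multigraph with $\nu$ vertices on each side whose second largest adjacency eigenvalue is at most $2\sqrt2$. Split $V=\{1,\dots,p\nu\}$ into the layers $V_a=\{(a-1)\nu+1,\dots,a\nu\}$. For each $a$, let $H_a$ be the edge set of a copy of this graph between $V_a$ and $V_{a+1}$. Put $H=H_1\cup\dots\cup H_p$.

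The *cut* $\delta(U)$ is the set of edges with exactly one end in $U$. The standard eigenvalue bound on edge expansion, together with $(3-2\sqrt2)/2>1/12$, gives

$$|\delta(U)\cap H_a|\ge\tfrac1{12}\min\{|U|,\,2\nu-|U|\}\qquad\text{for all }U\subseteq V_a\cup V_{a+1}.\tag{8}$$

In particular, each copy is connected, and so is the graph $(V,H)$.

A vector $\xi\in\{0,1\}^H$ *satisfies* a vertex $v$ if $\sum_{e\in\delta(v)}\xi_e$ is odd, and *violates* $v$ otherwise. Since $|V|$ is odd, every $\xi$ violates some vertex. On the other hand, fix $v_0\in V$. By connectivity, the cuts $\delta(v)$, $v\ne v_0$, form a basis of the space of all cuts over $\mathbb F_2$. Hence some $\xi$ violates only $v_0$.

### 4.2. The items

Put $B=7\nu$, $b_a=B^{a+1}$ for $a=1,\dots,p$, $M=B^{p+2}$ and $C=2^{p+2}M$. Time is divided into *slots* of unit length. The instance begins with an initial slot containing $\kappa$ items of size $C$. It is followed by $N$ identical *blocks*.

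The slots of a block are numbered $0,\dots,2p\nu-1$, and slot $2v-1$ is the *test slot* of vertex $v$. A block contains the following items.

- **Separators:** There are $p$ items of size $C$ in slot $0$.
- **Anchors:** For each $a=1,\dots,p$, anchor $a$ has size $2^aM$ and occupies all slots except slot $0$.
- **Edge items:** Each edge $e\in H_a$ with ends $v<v'$ has two items of size $b_a$. Item $(e,v)$ occupies slots $2v-1,\dots,2v'-2$, and item $(e,v')$ occupies slots $2v,\dots,2v'-1$.
- **Test items:** For each $v\in V_a$, six items occupy only the test slot of $v$. Their sizes are
$$2b_{a-1},\quad b_{a-1}+1,\quad 2b_a,\quad b_a+1,\quad B,\quad B+1.$$

Edge items and test items form the *payload*. An edge is *open* in a slot if both of its items are active, and $o_a(t)$ is the number of edges of $H_a$ that are open in slot $t$. In an even slot, the payload consists of the items of the open edges. In the test slot of $v$, it also contains the six items $(e,v)$ and the six test items.

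For $t\ge1$, the *target* $\rho_a(t)$ of main server $a$ is $o_{a-1}(t)b_{a-1}+o_a(t)b_a$. In the test slot of a vertex in $V_a$, three of the targets are raised:

| server | $a-1$ | $a$ | $a+1$ |
|---|---|---|---|
| added amount | $3b_{a-1}+B+1$ | $3b_{a-1}+3b_a+1$ | $3b_a+B+1$ |

In each slot, the targets add up to the total payload. A last type of item fills the remaining space.

- **Fillers:** For each $a$ and each maximal run of slots $t\ge1$ on which $\rho_a(t)$ is constant, one filler of size $C-2^aM-\rho_a(t)$ occupies this run.

Thus the total demand in every slot of a block is exactly $pC$. When payload sizes of one slot are added in base $B$, each digit sums to at most $6\nu+3<B$, so no carries occur. In particular, the total payload is below $M$, and each filler is larger than $C/2$.

The target $\rho_a$ changes only at the two ends of test slots of $V_{a-1}\cup V_a\cup V_{a+1}$. So a block has at most $p(6\nu+1)$ fillers. It also has $6p\nu$ edge items, $6p\nu$ test items and $2p$ further items. Hence $n\le\kappa+Np(18\nu+3)\le19p\nu N$.

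**Lemma 4.** *The items of a block cannot be scheduled on $p$ servers.*

*Proof.* Suppose they can. Then every server is full in every slot, and in a slot $t\ge1$ it carries exactly one filler. The server with the filler for $a$ carries anchors and payload of total size $2^aM+\rho_a(t)$. As the payload is below $M$, its only anchor is anchor $a$. We call it server $a$. Its payload equals $\rho_a(t)$ in each digit to base $B$. In particular, edge items of $H_a$ lie only on servers $a$ and $a+1$.

Say that an edge item $(e,v)$ with $v\in V_a$ is *at home* if it lies on server $a$. We count these items in two ways.

*Counting by edge sets.* In the slot after the last test slot of the earlier of the layers $V_a$ and $V_{a+1}$, all edges of $H_a$ are open. So server $a$ carries exactly $3\nu$ of their items. Suppose that $j$ items $(e,v)$ with $e\in H_a$, $v\in V_a$ are at home, and $j'$ such items with $v\in V_{a+1}$. Then $j+(3\nu-j')=3\nu$, that is, $j=j'$. Hence the total number of items at home is even.

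*Counting by vertices.* Fix $v\in V_a$ and $c\in\{a-1,a\}$. Let $j_c$ be the number of items $(e,v)$, $e\in H_c$, that are at home. The neighbors of $v$ in $H_c$ are either all larger or all smaller than $v$. Consider slot $2v-2$ in the first case and slot $2v$ in the second. The edge items of $H_c$ active there are exactly those of the edges open in slot $2v-1$. So server $a$ carries exactly $o_c(2v-1)$ of them. (If the slot is $0$ or lies beyond the block, there are no such items.)

It follows that the test items of $v$ on server $a$ contribute $3-j_c$ to the digit of $b_c$. Thus the item $b_c+1$ lies on server $a$ if and only if $j_c$ is even. In the target of server $a$, the digit of $B$ is $0$ and the units digit is $1$. So server $a$ does not carry $B+1$, and it carries exactly one of $b_{a-1}+1$ and $b_a+1$. Hence $j_{a-1}+j_a$ is odd. Since $|V|$ is odd, the total number of items at home is odd, a contradiction. □

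### 4.3. Almost feasible assignments

For every $\xi\in\{0,1\}^H$, we define a binary vector $\boldsymbol u(\xi)$, which need not be feasible. The $k$-th initial item goes to server $k$. Every block is then treated as follows.

- Main server $a$ receives the $a$-th separator, anchor $a$ and the fillers for $a$.
- For $e\in H_a$, both edge items are at home if $\xi_e=1$. If $\xi_e=0$, they are exchanged between servers $a$ and $a+1$.
- Let $v\in V_a$, let $(c,a')$ be either $(a-1,a-1)$ or $(a,a+1)$, and put $j=\sum_{e\in\delta(v)\cap H_c}\xi_e$. The test item $2b_c$ goes to $a'$ if $j\ge2$, and to $a$ otherwise. The test item $b_c+1$ goes to $a'$ if $j$ is odd, and to $a$ otherwise. Server $a'$ also receives $B$ if $j$ is odd, and $B+1$ if $j$ is even.

For $k\le\kappa$, we set $z_k=1$, and $y_{tk}=w_{tk}=1$ in the initial slot. We set $y_{tk}=1$ for the main servers in all later slots. All other coordinates are $0$. The objective value of $\boldsymbol u(\xi)$ is therefore $(1+\gamma)\kappa$.

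**Lemma 5.** *The vector $\boldsymbol u(\xi)$ has the following properties.*

*(i) Each coordinate depends on at most three of the variables $\xi_e$.*

*(ii) A coordinate that depends on $\xi_e$, $e\in H_a$, has server index $a$ or $a+1$. It equals $\xi_e$ or $1-\xi_e$, or it belongs to a test item of an end of $e$.*

*(iii) Let all vertices violated by $\xi$ lie in $V_a\cup V_{a+1}$, and let $k^\ast$ be a spare server. Then $\boldsymbol u(\xi)$ can be made feasible by changing only coordinates that have server index $a$, $a+1$ or $k^\ast$ and are either $x$-variables of test items of violated vertices, or $y$- and $w$-variables of their test slots. This adds one fire-up per block and violated vertex.*

*Proof.* Claims (i) and (ii) can be read off from the definition.

For (iii), note that an open edge of $H_c$ puts one item on each of the servers $c$ and $c+1$. In the notation of the third rule, server $a'$ additionally carries $3-j$ items $(e,v)$ and test items of total size $jb_c+B+1$. So it always meets its target. If $v$ is satisfied, exactly one of its two values $j$ is even. Then $B$ and $B+1$ are each assigned once, and the server of the layer of $v$ meets its target too.

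If $v$ is violated, the three servers involved in its test are $a$, $a+1$ and a third one. Let the third server keep its test items. Remove all test items of $v$ from servers $a$ and $a+1$, and put the unassigned ones on $k^\ast$. They fit, since $M<C$. Server $k^\ast$ is fired up for this one slot, and the main servers stay active because of their anchors. □

**Lemma 6.** *We have $z^\star=(1+\gamma)\kappa+\gamma N$ and $z_{LP}\ge(1+\gamma)\kappa$.*

*Proof.* At the first instant, (1)–(4) force $Y_t$, $W_t$ and $Z$ to be at least $\kappa$, even for fractional points. In a schedule, exactly $p$ servers are active in slot $0$ of each block. By Lemma 4, the block uses another server, which must be fired up within the block. This gives $N$ further fire-ups. The resulting bound is attained by Lemma 5(iii), applied to a vector $\xi$ that violates only one vertex. □

## 5. The Strengthened Relaxation

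For $S\subseteq H$, let $\chi_S(\xi)=(-1)^{\sum_{e\in S}\xi_e}$. Every real function on $\{0,1\}^H$ is a unique linear combination of these functions. Its *degree* is the largest $|S|$ that occurs. We have $\chi_S\chi_{S'}=\chi_{S\triangle S'}$ and $\delta(U)\triangle\delta(U')=\delta(U\triangle U')$.

Following [5, 15], we define a linear functional $L$ by

$$L(\chi_S)=\begin{cases}(-1)^{|U|}, & \text{if } S=\delta(U)\text{ with }|U|<|V|/2,\\ 0, & \text{if } S\text{ is not a cut.}\end{cases}$$

This is well defined, because the graph is connected and $|V|$ is odd. Note that $L(1)=1$.

**Lemma 7.** *If $|\delta(U)|\le18d$ and $|U|<|V|/2$, then $|U|\le108d$.*

*Proof.* Let $n_a=|U\cap V_a|$. By (8),
$$\min\{n_a+n_{a+1},\ 2\nu-n_a-n_{a+1}\}\le12\,|\delta(U)\cap H_a|\le216d<\nu/2.$$
So $n_a$ and $n_{a+1}$ are both below or both above $\nu/2$. As $|U|<|V|/2$, all $n_a$ are below $\nu/2$, and the minimum is always the first term. Summing over $a$ gives $2|U|\le12|\delta(U)|\le216d$. □

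For $Q\subseteq V$, let $\Pi_Q(\xi)$ be $1$ if $\xi$ satisfies all vertices of $Q$, and $0$ otherwise.

**Lemma 8.** *If $|Q|\le d$ and $\deg f\le18d$, then $L(f\,\Pi_Q)=L(f)$.*

*Proof.* We may assume $f=\chi_S$. We have
$$\Pi_Q=\prod_{v\in Q}\frac{1-\chi_{\delta(v)}}2=2^{-|Q|}\sum_{Q'\subseteq Q}(-1)^{|Q'|}\chi_{\delta(Q')}.$$
If $S$ is not a cut, then no $S\triangle\delta(Q')$ is a cut, and both sides of the claim vanish. Otherwise $S=\delta(U)$ with $|U|\le108d$. Then $|U\triangle Q'|\le109d<|V|/2$, so $(-1)^{|Q'|}L(\chi_S\chi_{\delta(Q')})=L(\chi_S)$ for every $Q'$. □

For $f=1$, the next lemma is the known positivity argument of [5, 15]. We need it for functions $f$ that may depend on all edges outside one set $H_a$, because a local inequality sees its $r$ servers over the whole horizon.

**Lemma 9.** *Let $X=V_a\cup V_{a+1}$. Let $f$ have degree at most $6d$ and be independent of the variables of $H_a$. Suppose that $f(\xi)\ge0$ whenever $\xi$ satisfies all vertices outside $X$. Then $L(q^2f)\ge0$ for every $q$ of degree at most $6d$.*

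*Proof.* Write $q=\sum_Sq_S\chi_S$ and $f=\sum_Af_A\chi_A$, where $|S|,|A|\le6d$ and $A\cap H_a=\emptyset$. Call $S$ and $S'$ equivalent if $(S\triangle S')\cap H_a=\delta(U)\cap H_a$ for some $U\subseteq X$. If $S$ and $S'$ are not equivalent, then $S\triangle S'\triangle A$ is never a cut, so $L(\chi_S\chi_{S'}f)=0$. We may therefore assume that all sets occurring in $q$ are equivalent to one of them, say $S_0$.

For each such $S$, choose $U_S\subseteq X$ with $(S\triangle S_0)\cap H_a=\delta(U_S)\cap H_a$. Passing to the complement in $X$ if necessary, (8) gives $|U_S|\le12\cdot12d=144d$. Fix $v_0\in X$. Put $\varepsilon_S=-1$ if $v_0\in U_S$, and $\varepsilon_S=1$ otherwise.

Let $\mathbb E$ denote the average over all $\xi$ that violate only $v_0$. These vectors form an affine space over $\mathbb F_2$ whose defining equations span the cut space. Hence $\mathbb E\chi_{J}=0$ if $J$ is not a cut, and $\mathbb E\chi_{\delta(U)}=(-1)^{|U\setminus\{v_0\}|}$. We claim that

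$$L(\chi_{S\triangle S'\triangle A})=\varepsilon_S\,\varepsilon_{S'}\,\mathbb E\chi_{S\triangle S'\triangle A}.\tag{9}$$

If $S\triangle S'\triangle A$ is not a cut, both sides vanish. Otherwise it equals $\delta(U)$ with $|U|\le108d$, by Lemma 7. No edge of $H_a$ leaves the set $(U\cap X)\triangle U_S\triangle U_{S'}$, and this set has at most $396d<|X|$ elements. As $(X,H_a)$ is connected, the set is empty. So $v_0\in U$ holds exactly when $\varepsilon_S\varepsilon_{S'}=-1$, which proves (9). Consequently,
$$L(q^2f)=\mathbb E\Big[\Big(\sum_S\varepsilon_Sq_S\chi_S\Big)^2f\Big]\ge0.\qquad\square$$

*Proof of Theorem 3.* By (7) and Lemma 6, it remains to show $z_{Las}^{r,d}\le(1+\gamma)\kappa$. For a polynomial $P$ in the model variables, put
$$\mathcal L(P)=L\big(P(\boldsymbol u(\xi))\big).$$
This functional respects $u_j^2=u_j$, satisfies $\mathcal L(1)=1$, and gives the objective the value $(1+\gamma)\kappa$. By Lemma 5(i), the substitution at most triples degrees. Since $3(d+1)\le6d$, Lemma 9 with $f=1$ yields $\mathcal L(P^2)\ge0$ for $\deg P\le d+1$.

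Now let $g\ge0$ be a valid $(r,d)$-local inequality with sets $R$ and $D$. Let $\deg P\le d$ and $q=P(\boldsymbol u(\xi))$, so that $\deg q\le3d$. We show $\mathcal L(P^2g)\ge0$ in three steps.

*Step 1: Splitting the inequality.* Each server of $R$ lies in at most two of the $2r+1$ pairs $\{a,a+1\}$. So we can choose $a$ with $a,a+1\notin R$. We also choose a spare server $k^\ast\notin R$. Put $X=V_a\cup V_{a+1}$. Let $Q$ be the set of vertices of $X$ whose test slot, in some block, begins at an instant of $D$. Let $F$ be the set of edges of $H_a$ with an end in $Q$. Then $|Q|\le d$ and $|F|\le3d$.

The variables that assign test items of $X\setminus Q$ to servers $a$ and $a+1$ do not occur in $g$. By Lemma 5(ii), each $\xi_e$ with $e\in H_a\setminus F$ therefore enters $g(\boldsymbol u(\xi))$ only through an affine term of its own. So we can write

$$g(\boldsymbol u(\xi))=g_1(\xi)+\sum_{e\in H_a\setminus F}\mu_e\ell_e,\qquad \mu_e\ge0,\quad \ell_e\in\{\xi_e,\,1-\xi_e\},\tag{10}$$

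where $g_1$ has degree at most $3$ and is independent of the variables of $H_a\setminus F$.

*Step 2: Using validity.* We claim that $g_1(\xi)\ge0$ whenever $\xi$ satisfies all vertices of $(V\setminus X)\cup Q$. No edge of $H_a\setminus F$ meets these vertices. So we may change the variables of these edges to make every $\ell_e$ vanish, without affecting the hypothesis or $g_1(\xi)$. All violated vertices lie in $X\setminus Q$. Lemma 5(iii) now makes $\boldsymbol u(\xi)$ feasible by changing only variables that do not occur in $g$. Since the inequality is valid, $g_1(\xi)=g(\boldsymbol u(\xi))\ge0$.

*Step 3: Positivity.* For $\eta\in\{0,1\}^F$, let $\mathbf 1_\eta$ be the indicator of $\xi|_F=\eta$. Let $f_\eta$ arise from $g_1\Pi_Q$ by substituting $\eta$ for $\xi|_F$. Then $f_\eta$ is independent of the variables of $H_a$. Its degree is at most $3+3d\le6d$, since at most $3d$ edges outside $H_a$ meet $Q$. No edge of $F$ meets $V\setminus X$, so Step 2 shows that $f_\eta(\xi)\ge0$ whenever $\xi$ satisfies all vertices outside $X$. Moreover, $\deg(q\mathbf 1_\eta)\le6d$. Lemmas 8 and 9 give

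$$L(q^2g_1)=L(q^2g_1\Pi_Q)=\sum_{\eta}L\big((q\mathbf 1_\eta)^2f_\eta\big)\ge0.$$

Finally, $L(q^2\ell_e)=L((q\ell_e)^2)\ge0$ by Lemma 9 with $f=1$. With (10), we obtain $\mathcal L(P^2g)\ge0$.

The stated ratio follows from $N\ge n/(19p\nu)$, $p\le3r$, $\kappa\le5r$ and $\nu\le433d$. □

**Corollary 10.** *Fix $r\ge1$ and $\gamma>0$. For each of the bounds $z_{win}^d$, $z_{loc}^{r,d}$ and $z_{Las}^{r,d}$, the worst-case ratio of $z^\star$ to the bound, over all instances with at most $n$ items, is $\Theta(1+n/d)$. The implied constants do not depend on $n$ or $d$.*

*Proof.* The upper bound follows from Theorem 2 and (7). If $n\ge19p\nu$, apply Theorem 3 with $N=\lfloor n/(19p\nu)\rfloor$. Otherwise $n/d$ is bounded, and the trivial ratio $1$ suffices. □

**Remark 11.** The proof uses validity only at the feasible points from Lemma 5(iii). These points use exactly the servers $1,\dots,\kappa$, fire up each of them, and put item $i$ on a server $k\le i$ when the items are ordered by starting time. Hence Theorem 3 remains true if we add the symmetry reduction $k\le i$ and the cuts $z_k\le\sum_tw_{tk}$ of [12], and supply the optimal number of servers by setting $h=|K|=\kappa$.

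**Remark 12.** If a point satisfies all valid inequalities on a single server, then its variables for each server form a convex combination of feasible single-server points. Adding these combinations gives a solution, of no larger cost, of the set partitioning LP with one column per single-server schedule. So for fixed $\gamma$, the case $r=d=1$ shows that this column generation bound can also be too small by a factor $\Omega(n)$.

## 6. Conclusions

We have determined, up to constant factors and for fixed $r$ and $\gamma$, what $(r,d)$-local valid inequalities can guarantee for the model M1+(R0). Window inequalities achieve the ratio $O(1+n/d)$. Arbitrary sets of $d$ instants, complete information about $r$ servers, and $d$ Lasserre rounds do not improve this order. In particular, with $r$ fixed, a constant ratio requires $d=\Omega(n)$.

These are worst-case statements, and the constants in Theorem 3 are large. They do not conflict with the gains on benchmark instances reported in [10]. The theorem also says nothing about non-local cuts. On our instances, the gap is closed by requiring one fire-up per block, and each of these inequalities spans $\Theta(rd)$ instants.

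Two questions remain open. The first is the correct dependence of the ratio on $r$. The second is whether the window inequalities, whose right-hand sides require solving subinstances, pay off in computations.
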